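# The Price of Signal Cancellation in Factor Models for Tensor Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract**

The loading spaces of a tensor factor model can be estimated from inner or outer products of lagged observations. Inner products give smaller error bounds, but their signal may cancel. We show that when the ranks diverge, cancellation carries a cost that no estimator can avoid. For well-conditioned Gaussian factors with short memory and Gaussian white noise of unknown covariance, we find the minimax rate in normalized Frobenius loss, up to constants. The rate is explicit in the dimensions, the ranks, the factor strength and the degree of cancellation. With $D$ loading parameters, $r$ factors no stronger than the noise, and autocorrelation $\rho$, the series length needed for consistency rises from $D/(r\rho^2)$ without cancellation to $(D/r+\sqrt D)/\rho^2$ with it. The lower bound also holds in spectral loss. The upper bound uses exhaustive search and, for strong factors, a mild condition on the length of the series.

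## 1 Introduction

Trade flows, traffic counts and panels of economic indicators are often recorded as one array per period. Chen, Yang and Zhang (2022), henceforth CYZ, modeled such a series as a small dynamic core tensor, multiplied by a loading matrix in each mode, plus white noise. As in Lam, Yao and Bathia (2011) and Wang, Liu and Chen (2019), the contemporaneous covariance of the noise is unknown, so the loading spaces are estimated from autocovariances.

CYZ proposed two procedures. The TIPUP adds up the autocovariances of the fibers and then squares. It averages out much of the noise, but the terms of its signal can cancel. The TOPUP squares first. It is immune to cancellation, but has a larger error bound. Neither bound dominates the other. This raises the question of whether a better procedure could have both advantages.

We show that in general none can. Consider a tensor of order $K$ with all dimensions equal to $p$ and all ranks equal to $s$, and factors no stronger than the noise. Let $\rho$ be the autocorrelation that the factors induce in the data. In the Gaussian model of Section 3, and in normalized Frobenius loss, consistent estimation from $T$ observations is possible if and only if
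$$
T\rho^2\gg \frac{p}{s^{K-1}}\quad\text{without cancellation},\qquad
T\rho^2\gg \frac{p}{s^{K-1}}+\sqrt{ps}\quad\text{when cancellation is allowed}.
$$
The TOPUP signal is of the same order in both cases. Without cancellation, additional factors always help. With it, they help only until $s\asymp p^{1/(2K-1)}$, and then they make the problem harder. These statements follow from a single minimax rate, which also covers unequal dimensions, strong factors and partial cancellation.

The closest work is Han, Chen, Yang and Zhang (2024). They improved both procedures by iterative projection. They also proved a computational lower bound under a planted clique hypothesis, and a statistical lower bound that matches their rates under further conditions. Cen, Wang and Cho (2026) gave a lower bound for fixed ranks under privacy constraints. To our knowledge, no earlier lower bound separates models with cancellation from models without it. The separation here needs no computational hypothesis, and it cannot occur for fixed ranks or for vector time series.

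The new term in the rate has relatives in simpler problems. Terms quadratic in the noise-to-signal ratio arise for the singular subspaces of a wide matrix (Cai and Zhang, 2018) and in regression with many weak instruments (Chao and Swanson, 2005; Mikusheva and Sun, 2022). Here the lagged factors play the role of the instruments. Ramdas et al. (2016) found the corresponding boundary for testing a cross-covariance. Our setting has two further difficulties. The instruments are part of the series being modeled, and the subspace containing them is unknown.

Section 2 recalls the two procedures. Section 3 defines the model class and a least favorable factor process. Section 4 constructs the estimator, and Section 5 states and discusses the results. All proofs are in Appendix A.

## 2 Preliminary: unfolding procedures and signal cancellation

Let $\mathcal X_t\in\mathbb R^{d_1\times\cdots\times d_K}$ be the observation and $\mathcal F_t\in\mathbb R^{r_1\times\cdots\times r_K}$ the factor, with vectorizations $x_t$ and $f_t$. Put
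$$
r=\prod_k r_k,\qquad r_{-k}=r/r_k,\qquad D=\sum_k d_kr_k .
$$
The spectral, Frobenius and nuclear norms are $\|\cdot\|_{\rm S}$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$. We write $\langle A,B\rangle={\rm tr}(A^\top B)$, and $\tau_m(A)$ for the $m$-th largest singular value. The mode-$k$ unfolding is ${\rm mat}_k$, and $\bigotimes_jA_j$ is the Kronecker product that acts as $A_j$ on mode $j$.

The partial trace ${\rm tr}_{-k}$ is the linear map determined by ${\rm tr}_{-k}(xy^\top)={\rm mat}_k(x){\rm mat}_k^\top(y)$. It preserves the order $\preceq$, and ${\rm tr}_{-k}I_r=r_{-k}I_{r_k}$.

We use the model of CYZ in its normalized form,
$$
x_t=\lambda Uf_t+e_t,\qquad U=\bigotimes_kU_k,\qquad t=1,\ldots,T, \tag{1}
$$
where $U_k\in\mathbb R^{d_k\times r_k}$ has orthonormal columns. The targets are $P_k=U_kU_k^\top$. Let $\Pi=UU^\top$, $\Phi=\mathbb Ef_tf_{t+1}^\top$ and $\Theta=\mathbb Ex_tx_{t+1}^\top=\lambda^2U\Phi U^\top$. At lag one, the TOPUP and the TIPUP estimate the column spaces of
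$$
W_k={\rm tr}_{-k}(\Theta\Theta^\top)=\lambda^4U_k\,{\rm tr}_{-k}(\Phi\Phi^\top)U_k^\top,\qquad
\Theta_k^*={\rm tr}_{-k}\Theta=\lambda^2U_k\,{\rm tr}_{-k}(\Phi)U_k^\top,
$$
respectively. Signal cancellation means that ${\rm tr}_{-k}\Phi$ has small singular values although ${\rm tr}_{-k}(\Phi\Phi^\top)$ does not. The example of CYZ is a $1\times2$ factor whose entries have opposite autocorrelations.

Our main loss is
$$
\ell_k=r_k^{-1/2}\|\widehat P_k-P_k\|_{\rm F},
$$
where $\widehat P_k$ is an orthogonal projection of rank $r_k$. Since $\ell_k\le\sqrt2\|\widehat P_k-P_k\|_{\rm S}$, lower bounds for $\ell_k$ carry over to the spectral loss of CYZ.

## 3 A Class of Tensor Factor Models

Fix $K$ and $\kappa\ge3$. The positive constants $c,C,C_0,\ldots$ depend only on $K$ and $\kappa$. Throughout,
$$
d_k\ge2r_k,\quad D\ge200K,\quad T\ge20,\quad \lambda,\sigma>0,\quad 0<\phi\le1/16,\quad 0\le\phi_*\le\phi .
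$$
Let $\mathcal P(\phi,\phi_*)$ be the class of models (1) that satisfy the following conditions.

**Condition A:** *The $e_t$ are independent centered Gaussian vectors, independent of the factors, with ${\rm Cov}(e_t)\preceq\sigma^2I$.*

**Condition B:** *The process $f_t$ is centered, stationary and Gaussian. We have ${\rm Cov}(f_t)\succeq I/\kappa$, and the covariance matrix of the path $(f_1,\ldots,f_T)$ is at most $\kappa I$. Autocovariances vanish at lags larger than $T/10$.*

**Condition C:** *We have $\|\Phi\|_{\rm S}\le\kappa\phi$ and, for every $k$,*
$$
{\rm tr}_{-k}(\Phi\Phi^\top)\succeq\phi^2r_{-k}I,\qquad \tau_{r_k}({\rm tr}_{-k}\Phi)\ge\phi_*r_{-k}.
$$

Condition A is the noise condition of CYZ, with nonrandom covariances. In Condition C, $\phi$ measures the TOPUP signal and $\phi_*$ the guaranteed TIPUP signal. The choice $\phi_*=\phi$ excludes cancellation, as when $\Phi=\phi I$. The choice $\phi_*=0$ leaves cancellation unrestricted.

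The following factor process will be least favorable. Let $Q$ be an orthogonal matrix of order $\lfloor r/2\rfloor$, and put
$$
R_Q=\begin{pmatrix}0&Q\\-Q^\top&0\end{pmatrix},\qquad \Phi_Q=\phi R_Q+\phi_*I. \tag{2}
$$
When $r$ is odd, we append a diagonal entry $1$ to $R_Q$. Consider the Gaussian moving average of order one with covariance $I$ and lag-one autocovariance $\Phi_Q$. Each half of the factors leads the other half through a rotation.

The matrix $R_Q$ is orthogonal and $R_Q+R_Q^\top\succeq0$. Hence
$$
\Phi_Q\Phi_Q^\top\succeq\phi^2I,\qquad \Phi_Q+\Phi_Q^\top\succeq2\phi_*I,\qquad\|\Phi_Q\|_{\rm S}\le2\phi. \tag{3}
$$
Taking partial traces shows that Condition C holds for every $Q$.

When $Q$ is unknown and uniformly distributed, the dependence it creates is visible only through inner products between observations. There are about $T^2$ of these, however many factors there are. This is the source of the lower bound.

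## 4 Estimation procedures

Define the relative noise level and the observable autocorrelations by
$$
\eta^2=\frac{\sigma^2}{\lambda^2+\sigma^2},\qquad\rho=(1-\eta^2)\phi,\qquad\rho_*=(1-\eta^2)\phi_*,
$$
and put
$$
J=Tr\rho_*^2+\min\{Tr\rho^2,\;T^2\rho^4\},\qquad\psi=\sqrt{D/J},\qquad\psi_0=\sqrt{D/(Tr)}. \tag{4}
$$
Note that $\psi_0\le\psi$.

The procedures below serve to show that our lower bound is sharp. They use the parameters of the class and an exhaustive search. Rescale the data so that $\lambda^2+\sigma^2=1$. Let $n=\lfloor T/10\rfloor$, and take four blocks of $n+1$ consecutive observations, omitting $n$ observations between blocks. The blocks are independent.

**(i) Matching method:** Fix a mode $k$ and two blocks. Let $\overline\Theta_1$ and $\overline\Theta_2$ be the averages of $x_tx_{t+1}^\top$ over these blocks. Consider test matrices $A=\bigotimes_jA_j$ and $B=\bigotimes_jB_j$, where $A_j,B_j\in\mathbb R^{d_j\times d_j}$ have rank at most $r_j$ and
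$$
\|A_k\|_{\rm F}\le1,\qquad\|A_j\|_{\rm S}\le1\ \ (j\ne k),\qquad\|B_j\|_{\rm S}\le1\ \ (\text{all }j). \tag{5}
$$
The functionals $S_\Theta(A,B)=\langle\Theta,A\Theta B\rangle$ and $S^*_\Theta(A)=\langle\Theta,A\rangle$ have the unbiased estimates
$$
h=\langle\overline\Theta_1,A\overline\Theta_2B\rangle,\qquad h^*=\langle\overline\Theta_1,A\rangle.
$$
Their tails are too heavy for a search over $D$ parameters. Writing $z$ for the data in the two blocks, we replace $h$ by the Lipschitz extension (McShane, 1934)
$$
\widetilde h(z)=\inf_{w\in\Omega}\{h(w)+L\|z-w\|_2\}, \tag{6}
$$
and $h^*$ by the analogous $\widetilde h^*$. Lemma 3 specifies $\Omega$ and $L$.

Let the $A_j$ and $B_j$ range over the finite nets of Lemma 4. The *outer* version chooses projections $\widehat P_j$ of ranks $r_j$ and a matrix $\widehat\Theta=(\bigotimes_j\widehat P_j)\widehat\Theta$ to minimize
$$
\max_{A,B}|\widetilde h-S_{\widehat\Theta}(A,B)|,
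$$
and it returns $\widehat P_k$. The *inner* version does the same with $\widetilde h^*$ and $S^*$. These are minimum distance estimators in the spirit of Yatracos (1985). Minimizing over a countable dense set, to within the Lipschitz constant, is enough and ensures measurability. We use the inner version if $Tr\rho_*^2\ge J/2$, and the outer version otherwise.

**(ii) Lag-zero method:** On the first $n$ observations of block 1, choose projections $\overline P_j$ of ranks $r_j$ to maximize $\sum_t\|(\bigotimes_j\overline P_j)x_t\|_2^2$. This is the usual Tucker least squares fit; see Zhang and Xia (2018).

**(iii) Stretching method:** Let $\check P$ be the projection onto the top $r_k$ eigenvectors of
$$
\widehat\Gamma=\frac1{nr_{-k}}\sum_t{\rm mat}_k(x_t)\Big(\bigotimes_{j\ne k}\overline P_j\Big){\rm mat}_k^\top(x_t),
$$
where the sum is over $n$ observations of block 2. Put $N=\check P+\eta^{-1}(I-\check P)$. Multiply mode $k$ of blocks 3 and 4 by $N$, apply method (i), and call the result $\widetilde P$.

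For a projection $P$, let $P^N$ be the projection onto the range of $NP$. Return the rank-$r_k$ projection $P$ that minimizes $\|P^N-\widetilde P\|_{\rm F}$ subject to $\|P-\check P\|_{\rm S}\le C_1\eta$. A similar preconditioning by a pilot estimate is used for covariance estimation by Kamath et al. (2019).

The final estimator depends on a small constant $\eta_0\le1/2$. It is method (i) if $\eta>\eta_0$. If $\eta\le\eta_0$, it is method (ii) when $\psi>\eta$ and method (iii) when $\psi\le\eta$.

## 5 Theoretical Results

With the quantities in (4), define
$$
\mathcal R=\min\big\{1,\ \eta\psi_0+\eta\min(\eta,\psi)\big\}. \tag{7}
$$
The term $\eta^2$ is the bias that the unknown noise covariance causes at lag zero. The term $\eta\psi$ is the cost of removing that bias with lagged observations.

**Theorem 1.** *Let $k$ be a mode with $d_kr_k\ge D/K$. Then*
$$
\inf_{\widehat P_k}\ \sup_{\mathcal P(\phi,\phi_*)}\mathbb P\{\ell_k\ge c\,\mathcal R\}\ge1/2,
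$$
*where the infimum is over all estimators. The bound remains valid when the other loading matrices are known, the factor is a moving average of order one, and the noise covariance is constant in time.*

**Theorem 2.** *Suppose that $\lambda\le\sigma$ or $T\ge C_0\max_k(r_k/r_{-k})$. Then the estimator of Section 4 satisfies*
$$
\inf_{\mathcal P(\phi,\phi_*)}\mathbb P\Big\{\max_k\ell_k\le C\,\mathcal R\Big\}\ge0.9 .
$$
*If $\lambda\le\sigma$, the probability is at least $1-Ke^{-D}$.*

Thus $\mathcal R$ is the minimax rate, with no logarithmic gap. When $r_k\le r_{-k}$ for all $k$, the condition on $T$ holds as soon as $T\ge C_0$. For $\lambda\le\sigma$ we have $\mathcal R\asymp\min(1,\psi)$, which gives the following corollary.

**Corollary 1.** *Suppose $\lambda\le\sigma$. The minimax rates for $\max_k\ell_k$ over $\mathcal P(\phi,\phi)$ and $\mathcal P(\phi,0)$ are, respectively,*
$$
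\min\Big\{1,\sqrt{\frac D{Tr\rho^2}}\Big\}\qquad\text{and}\qquad\min\Big\{1,\sqrt{\frac D{Tr\rho^2}}+\frac{\sqrt D}{T\rho^2}\Big\}. \tag{8}
$$
*As $D\to\infty$, uniformly consistent estimation over $\mathcal P(\phi,\phi_*)$ is possible in this loss if and only if*
$$
T\gg\min\Big\{\frac D{r\rho_*^2},\ \frac{D/r+\sqrt D}{\rho^2}\Big\}.
$$

Cancellation therefore multiplies the required length by the order of $1+r/\sqrt D$. It is costly exactly when $r^2\gg D$, that is, when $\Phi$ has many more entries than the loading matrices. This never happens for $K=1$ or for fixed ranks.

The second rate in (8) is also sharp in spectral loss, once it is small enough.

**Theorem 3.** *Suppose $\lambda\le\sigma$, $\phi_*=0$ and $\psi\le c_1(\max_kr_k)^{-1/2}$. Then some estimator satisfies $\max_k\|\widehat P_k-P_k\|_{\rm S}\le C\mathcal R$ with probability at least $0.9$, uniformly over $\mathcal P(\phi,0)$.*

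We have not determined the spectral minimax rate for diverging ranks in general.

**A comparison with the TOPUP and TIPUP:** Let $K\ge2$, $d_k=p$, $r_k=s$ and $\lambda\le\sigma$. By Corollary 1, the critical order of $T\rho^2$ is as follows.

| Rank $s$ | No cancellation | Cancellation allowed |
|---|---|---|
| fixed | $p$ | $p$ |
| $\asymp p^{1/(2K-1)}$ | $p^{K/(2K-1)}$ | $p^{K/(2K-1)}$ |
| $\asymp p$ | $p^{2-K}$ | $p$ |

When cancellation is allowed, the middle row is the minimum over all ranks. For matrix time series it equals $p^{2/3}$.

Now take $s\asymp p$, $\lambda=\sigma$ and $\phi\asymp1$. We evaluate the bounds of CYZ at the population moments of the factors.

- Without cancellation, their TIPUP bound is of order $(Tp^{K-2})^{-1/2}$. By Theorem 1, no estimator improves on it. For $K\ge3$ it tends to zero even for bounded $T$.
- With cancellation, their TOPUP bound is of order $(p^{2K-1}/T)^{1/2}$. The minimax rate is $\min\{1,\ p/T+(Tp^{K-2})^{-1/2}\}$. In our loss, the requirement $T\gg p^{2K-1}$ can therefore be lowered to $T\gg p$, and no further. For $K\ge3$ and $T\ge Cp^{3/2}$, Theorem 3 gives the same rate in their loss.

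**Remark: More lags.** CYZ noted that using more lags can often avoid complete cancellation. The process (2) has no autocorrelation beyond lag one, and Theorem 1 covers estimators that use every lag.

**Remark: Strong factors.** The cost is not confined to $\lambda\le\sigma$. Suppose $\lambda\ge\sigma$, $\phi\asymp1$ and $\sqrt D/\eta\le T\le r$. Then $\mathcal R\asymp\eta\sqrt D/T$ for $\phi_*=0$, which is $\sqrt{r/T}$ times the rate without cancellation.

**Remark: Mixing factors.** The last part of Condition B is used only to make the four blocks independent. If the factor is instead $\beta$-mixing, the probabilities in Theorems 2 and 3 decrease by at most $3\beta(n+1)$.

## References

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Cai, T. T. and Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Ann. Statist.* 46, 60–89.

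Cen, Z., Wang, F. and Cho, H. (2026). Federated estimation of loading spaces in tensor factor models under differential privacy. arXiv:2611.01903.

Chao, J. C. and Swanson, N. R. (2005). Consistent estimation with a large number of weak instruments. *Econometrica* 73, 1673–1692.

Chen, R., Yang, D. and Zhang, C.-H. (2022). Factor models for high-dimensional tensor time series. *J. Amer. Statist. Assoc.* 117, 94–116. arXiv:1905.07530.

Han, Y., Chen, R., Yang, D. and Zhang, C.-H. (2024). Tensor factor model estimation by iterative projection. *Ann. Statist.* 52, 2641–2667.

Kamath, G., Li, J., Singhal, V. and Ullman, J. (2019). Privately learning high-dimensional distributions. *Conference on Learning Theory*.

Lam, C., Yao, Q. and Bathia, N. (2011). Estimation of latent factors for high-dimensional time series. *Biometrika* 98, 901–918.

McShane, E. J. (1934). Extension of range of functions. *Bull. Amer. Math. Soc.* 40, 837–842.

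Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. *Rev. Econ. Stud.* 89, 2663–2686.

Ramdas, A., Isenberg, D., Singh, A. and Wasserman, L. (2016). Minimax lower bounds for linear independence testing. arXiv:1601.06259.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, D., Liu, X. and Chen, R. (2019). Factor models for matrix-valued high-dimensional time series. *J. Econometrics* 208, 231–248.

Wedin, P.-Å. (1972). Perturbation bounds in connection with singular value decomposition. *BIT* 12, 99–111.

Weyl, H. (1939). *The Classical Groups*. Princeton University Press.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13, 768–774.

Zhang, A. and Xia, D. (2018). Tensor SVD: statistical and computational limits. *IEEE Trans. Inform. Theory* 64, 7311–7338.

## Appendix A: Proof of the theorems

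We begin with the lower bound. Each lemma follows the proof that first uses it.

Write $\gamma$ for the standard Gaussian law in any dimension. For $\theta\in[0,1]$, define a law $\mu_\theta$ on paths of length $T$ as follows. Draw $Q$ from the Haar measure. Then draw a centered stationary Gaussian path with covariance $I$, lag-one autocovariance $2\theta\Phi_Q$, and no other autocovariance. If $g\sim\mu_1$ and $g'\sim\gamma$ are independent, then $\sqrt\theta g+\sqrt{1-\theta}g'\sim\mu_\theta$. Put $H(\theta)={\rm KL}(\mu_\theta\|\gamma)$.

**Proof of Theorem 1.** Write $p=d_k$ and $s=r_k$, so that $ps\ge D/K\ge200$. Fix $U_j$ for $j\ne k$. Let $V$ range over the set $\mathcal V$ of Lemma 2. For $0<\epsilon\le1/2$, take
$$
U_k=\frac1{\sqrt{1+\epsilon^2}}\begin{pmatrix}I_s\\ \epsilon V\end{pmatrix},\qquad f_t=\sqrt{1+\epsilon^2}\;\frac{g_t+g_t'}{\sqrt2}.
$$
Given $Q$, the factor has $\Phi=(1+\epsilon^2)\Phi_Q$, and its path covariance is at most $(5/4)(1+4\phi)I\preceq2I$. By (3), Conditions B and C hold for every $Q$.

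Let $X_t={\rm mat}_k(x_t)\bigotimes_{j\ne k}U_j\in\mathbb R^{p\times r_{-k}}$. In the remaining coordinates of $x_t$ we put independent $N(0,\sigma^2)$ noise, which carries no information. With $G_t={\rm mat}_k(g_t)$ and $G'_t={\rm mat}_k(g'_t)$,
$$
X_t=\frac\lambda{\sqrt2}\begin{pmatrix}I_s\\ \epsilon V\end{pmatrix}(G_t+G_t')+E_t.
$$
Let $\mathbb P_V$ be the law of these matrices, averaged over $Q$.

For distinct $V,V'\in\mathcal V$, the off-diagonal blocks of the two projections show that their Frobenius distance is at least $\sqrt2\epsilon\|V-V'\|_{\rm F}/(1+\epsilon^2)>\epsilon\sqrt s$. Suppose that
$$
\max_V{\rm KL}(\mathbb P_V\|\mathbb P_0)\le ps/150\quad\text{for some law }\mathbb P_0. \tag{9}
$$
Fano's inequality then gives $\ell_k\ge\epsilon/2$ with average probability at least $1-(ps/150+\log2)/(ps/48)\ge1/2$. We verify (9) for two choices of the noise.

*First choice.* Let $E_t$ have independent $N(0,\sigma^2)$ entries, and obtain $\mathbb P_0$ by replacing $\epsilon V$ with $0$. Conditioning on the factors gives
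$$
{\rm KL}(\mathbb P_V\|\mathbb P_0)\le\epsilon^2\lambda^2Tr/(2\sigma^2)\le\epsilon^2Tr/\eta^2.
$$
So (9) holds with $\epsilon=c\min(1,\eta\psi_0)$.

*Second choice.* Let $\sigma_0^2=\sigma^2/2$ and $\nu^2=\lambda^2+\sigma_0^2$, so that $\sigma_0^2/\nu^2\ge\eta^2/2$. Suppose $\epsilon\le\eta^2/4$, which implies $\epsilon\nu^2\le\sigma_0^2/2$. Let the columns of all the $E_t$ be independent with covariance
$$
\Sigma_V=\begin{pmatrix}\sigma_0^2I&-\epsilon\lambda^2V^\top\\-\epsilon\lambda^2V&\sigma_0^2I-\epsilon^2\lambda^2VV^\top\end{pmatrix}.
$$
Since $\|\Sigma_V-\sigma_0^2I\|_{\rm S}\le3\sigma_0^2/4$, this is a covariance matrix and Condition A holds.

Each column of $X_t$ now has covariance ${\rm diag}(\nu^2I_s,\sigma_0^2I_{p-s})$, whatever $V$ is. Divide the first $s$ rows by $\nu$ and the other rows by $\sigma_0$, and let $\mathbb P_V$ refer to the rescaled data. These data have the form
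$$
M_VG_t+Z_t,\qquad M_V=\frac\lambda{\sqrt2}\begin{pmatrix}I_s/\nu\\ \epsilon V/\sigma_0\end{pmatrix},
$$
where the columns of the $Z_t$ are independent $N(0,I-M_VM_V^\top)$ vectors, independent of $g$. We have $M_V^\top M_V=\theta_1I$, where
$$
\theta_0=\frac{\lambda^2}{2\nu^2},\qquad\theta_1=\theta_0\Big(1+\frac{\epsilon^2\nu^2}{\sigma_0^2}\Big)\le2\theta_0\le1.
$$
Multiplying the data by $\theta_1^{-1/2}M_V^\top$ gives a path with law $\mu_{\theta_1}$. The coordinates orthogonal to the range of $M_V$ are standard Gaussian and independent of this path. Hence ${\rm KL}(\mathbb P_V\|\gamma)=H(\theta_1)$.

The first $s$ rows have law $\mu_{\theta_0}$ for every $V$. Let $\mathbb P_0$ be the product of $\mu_{\theta_0}$ on those rows and $\gamma$ on the others. By the chain rule and the convexity in Lemma 1,
$$
{\rm KL}(\mathbb P_V\|\mathbb P_0)=H(\theta_1)-H(\theta_0)\le\frac{\theta_1-\theta_0}{\theta_0}H(2\theta_0)\le\frac{2\epsilon^2}{\eta^2}H(2\theta_0).
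$$
As $2\theta_0\le2(1-\eta^2)$, Lemma 1 gives $H(2\theta_0)\le C(1+J)$. So (9) holds with $\epsilon=c\eta\min(\eta,\psi)$.

The larger of the two values of $\epsilon$ is at least $c\mathcal R/2$. $\square$

**Lemma 1.** *The function $H$ is convex on $(0,1]$, and*
$$
H(\theta)\le C\big\{1+Tr\theta^2\phi_*^2+\min(Tr\theta^2\phi^2,\;T^2\theta^4\phi^4)\big\}.
$$

**Proof.** The laws $\mu_{e^{-2u}}$, $u\ge0$, follow the Ornstein–Uhlenbeck flow. Along this flow the relative entropy has derivative $-\mathcal I$, where $\mathcal I$ is the Fisher information relative to $\gamma$. Moreover, $e^{2u}\mathcal I$ is nonincreasing in $u$ (Bakry, Gentil and Ledoux, 2014, Chapter 5). Thus $H'(\theta)=\mathcal I(\mu_\theta)/(2\theta)$ is nondecreasing in $\theta$, which proves convexity.

Put $\omega=8\theta\phi\le1/2$ and $\omega_*=8\theta\phi_*$. Given $Q$, let $(a_t,b_t)$ and $(a'_t,b'_t)$ be independent Gaussian pairs with standard marginals and
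$$
\mathbb Ea_tb_t^\top=\omega R_Q,\qquad \mathbb Ea'_tb_t'^\top=\omega_*I.
$$
The path $(a_t+b_{t-1}+a'_t+b'_{t-1})/2$, $1\le t\le T$, has law $\mu_\theta$. It would have law $\gamma$ if all these vectors were independent. The vectors $b_0$ and $b'_0$ are standard Gaussian and independent of the pairs with $t\ge1$. By data processing, $H(\theta)$ is at most the relative entropy of the pairs with $1\le t\le T$.

A scalar pair with correlation $w\le1/2$ has relative entropy $-\frac12\log(1-w^2)\le w^2$. The primed pairs therefore contribute at most $Tr\omega_*^2$. For odd $r$, the last coordinate of the unprimed pairs contributes at most $T\omega^2\le\min(Tr\omega^2,1+T^2\omega^4)$.

Let $m=\lfloor r/2\rfloor$, and use superscripts for the two halves in (2). What remains are the $2T$ pairs $(a_t^1,b_t^2)$ and $(b_t^1,-a_t^2)$. Given $Q$, they are independent, each with cross-covariance $\omega Q$. Let $\pi$ be their joint law averaged over $Q$. Convexity of relative entropy gives ${\rm KL}(\pi\|\gamma)\le Tr\omega^2$.

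For the other bound, we use a Gaussian integral. If $\|\Delta\|_{\rm S},\|\Delta'\|_{\rm S}<1$, the densities of $N(0,I+\Delta)$ and $N(0,I+\Delta')$ relative to $\gamma$ have inner product $\det(I-\Delta\Delta')^{-1/2}$ in $L^2(\gamma)$. For one pair and two rotations $Q,Q'$, this equals $\det(I-\omega^2Q^\top Q')^{-1}$. Hence
$$
{\rm KL}(\pi\|\gamma)\le\log\{1+\chi^2(\pi\|\gamma)\}=\log\mathbb E\det(I-\omega^2Q)^{-2T}.
$$
For $0\le x<1$ we have Molien's expansion $\det(I-xQ)^{-2T}=\sum_jx^j\chi_j(Q)$. Here $\chi_j$ is the character of $O(m)$ acting on homogeneous polynomials of degree $j$ in $2T$ vectors of $\mathbb R^m$. Its Haar mean is the dimension of the space of invariant polynomials of that degree.

Every invariant is a polynomial in the $T(2T+1)$ inner products of the vectors (Weyl, 1939). Counting monomials in these inner products gives
$$
\mathbb E\det(I-xQ)^{-2T}\le(1-x^2)^{-T(2T+1)}.
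$$
With $x=\omega^2$ we obtain ${\rm KL}(\pi\|\gamma)\le CT^2\omega^4$, whatever the value of $m$. $\square$

**Lemma 2.** *If $p\ge2s$, there is a set $\mathcal V$ of $(p-s)\times s$ matrices with orthonormal columns such that $\log|\mathcal V|\ge ps/48$ and $\|V-V'\|_{\rm F}^2>s$ for distinct members.*

**Proof.** Let $Z$ be a standard Gaussian $m\times s$ matrix, where $m=p-s$. Its polar factor $V$ is uniformly distributed, and $\mathbb E(Z\mid V)=aV$ with $a=\mathbb E\|Z\|_*/s$. We have $\mathbb E\|Z\|_{\rm F}^2=ms$ and $\mathbb E\|Z^\top Z\|_{\rm F}^2=ms(m+s+1)\le3m^2s$. Hölder's inequality then gives $a^2\ge m/3$.

For fixed $V'$, Jensen's inequality gives $\mathbb Ee^{ua\langle V,V'\rangle}\le e^{u^2s/2}$. Therefore
$$
\mathbb P\{\|V-V'\|_{\rm F}^2\le s\}=\mathbb P\{\langle V,V'\rangle\ge s/2\}\le e^{-a^2s/8}\le e^{-ps/48}.
$$
The balls of radius $\sqrt s$ around a maximal separated set cover the whole space, so that set is large enough. $\square$

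For the upper bounds, call an array *$v$-Gaussian* if its vectorization is centered Gaussian with covariance at most $vI$. We use the following standard facts (Vershynin, 2018; Wedin, 1972). In the first two, $z$ is $v$-Gaussian.

- **(F1)** An $L$-Lipschitz function of $z$ is within $L\sqrt{2vx}$ of its median with probability at least $1-2e^{-x}$.
- **(F2)** The form $z^\top Mz$ has variance at most $2v^2\|M\|_{\rm F}^2$. It is within $Cv(\|M\|_{\rm F}\sqrt x+\|M\|_{\rm S}x)$ of its mean with probability at least $1-2e^{-x}$.
- **(F3)** A $v$-Gaussian $n\times m$ matrix $X$ satisfies $\mathbb E\|X\|_{\rm S}^2\le Cv(n+m)$.
- **(F4)** If $M$ has rank $m$, the projections onto the top $m$ left singular vectors of $M$ and $\widehat M$ differ by at most $2\|\widehat M-M\|_{\rm S}/\tau_m(M)$ in spectral norm.

**Proof of Theorem 2.** Recall that $\lambda^2+\sigma^2=1$, so $\sigma=\eta$.

*Step 1: the matching method.* We use only the following properties. The two blocks are independent and $C$-Gaussian. Their lag-one autocovariance is $\Theta=\Pi\Theta\Pi$, where $\Pi=\bigotimes_jP_j$ and $P_j$ has rank $r_j$. For the given mode $k$,
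$$
\|\Theta\|_{\rm S}\le C\rho,\qquad\tau_{r_k}(W_k)\ge\rho^2r_{-k},\qquad\tau_{r_k}(\Theta_k^*)\ge\rho_*r_{-k}. \tag{10}
$$
All of these follow from Conditions A–C. We claim that they imply $\ell_k\le C\psi$ with probability at least $1-e^{-D}$.

Consider the outer version. The nets contain at most $e^{CD}$ pairs $(A,B)$. By Lemma 3 and a union bound, $|\widetilde h-S_\Theta(A,B)|\le CL\sqrt D$ for all of them, with probability at least $1-e^{-D}$. Since $\Theta$ is a candidate in the minimization, $|S_\Theta-S_{\widehat\Theta}|\le CL\sqrt D$ on the nets. This difference is multilinear in $A_1,\ldots,A_K,B_1,\ldots,B_K$. Lemma 4 therefore extends the bound to all test matrices in (5).

Choose $B=\Pi$, $A_j=P_j$ for $j\ne k$, and
$$
A_k=(I-\widehat P_k)W_k\big/\|(I-\widehat P_k)W_k\|_{\rm F}.
$$
If the denominator vanishes there is nothing to prove. We have $\widehat\Theta^\top A=0$, so $S_{\widehat\Theta}(A,B)=0$. On the other hand,
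$$
S_\Theta(A,B)=\langle W_k,A_k\rangle=\|(I-\widehat P_k)W_k\|_{\rm F}\ge\rho^2r_{-k}\|(I-\widehat P_k)P_k\|_{\rm F}=\rho^2r_{-k}\sqrt{r_k/2}\;\ell_k.
$$
Substituting the value of $L$ from Lemma 3 gives
$$
\ell_k\le C\Big\{\sqrt{\frac D{nr\rho^2}}+\frac{\sqrt D}{n\rho^2}\Big\}.
$$
For the inner version, replace $W_k$ by $\Theta_k^*$ and $L$ by $L_*$. The same argument gives $\ell_k\le C\{D/(nr\rho_*^2)\}^{1/2}$. Our choice between the two versions proves the claim.

If $\eta>\eta_0$, then $\min(1,\psi)\le C\mathcal R$. Since $\ell_k\le\sqrt2$ always, the theorem follows in this case, which includes $\lambda\le\sigma$. From now on $\eta\le\eta_0\le1/2$. We choose the constants so that the exceptional events below have total probability at most $0.1$.

*Step 2: the lag-zero method.* Let $M$ and $E$ have the $n$ signal vectors and the $n$ noise vectors as columns, and put $\Gamma_j={\rm tr}_{-j}(MM^\top)$. For a unit vector $v$ in the range of $P_j$, the quantity $v^\top\Gamma_jv$ is the squared norm of a $\kappa$-Gaussian vector of dimension $nr_{-j}$. Its mean is of order $nr_{-j}$.

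Apply (F2) with $x=Cr_j$ on a $1/4$-net of such vectors. This gives $\|\Gamma_j-\mathbb E\Gamma_j\|_{\rm S}\le C(\sqrt{nr_{-j}r_j}+r_j)$. For $C_0$ large it follows that
$$
cnr_{-j}P_j\preceq\Gamma_j\preceq Cnr_{-j}P_j\quad\text{for all }j. \tag{11}
$$
We condition on such an $M$.

Let $\overline\Pi=\bigotimes_j\overline P_j$, and let $\bar\ell$ be the largest loss of the $\overline P_j$. Define the linear functional $\xi(A)=2\langle AM,E\rangle+\langle AE,E\rangle$. By (11) and the optimality of $\overline\Pi$,
$$
cnr\bar\ell^{\,2}\le\max_j{\rm tr}\{(I-\overline P_j)\Gamma_j\}\le\|(I-\overline\Pi)M\|_{\rm F}^2\le\xi(\overline\Pi-\Pi). \tag{12}
$$

Put $u=\eta\psi_0+\eta^2$ and fix a mode $k$. Consider $A=\bigotimes_jA_j$ with ${\rm rank}(A_j)\le2r_j$ and $\|A_j\|_{\rm S}\le1$ for all $j$, and with $\|A_k\|_{\rm F}\le u\sqrt{r_k}$. Then
$$
\|A\|_{\rm F}\le Cu\sqrt r,\qquad\|A\|_*\le Cur,\qquad\|AM\|_{\rm F}^2\le\|A_k\|_{\rm F}^2\|\Gamma_k\|_{\rm S}\le Cnru^2.
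$$
The mean of $\xi(A)$ is at most $n\eta^2\|A\|_*$ in absolute value. By (F1) and (F2) with $x=CD$,
$$
|\xi(A)|\le C\big\{nr\eta^2u+\eta u\sqrt{nrD}+\eta^2D\big\}\le Cnru^2.
$$
A union bound and Lemma 4 make this uniform in $A$. In mode $k$ we apply the lemma with the norm $\max\{\|\cdot\|_{\rm S},\|\cdot\|_{\rm F}/(u\sqrt{r_k})\}$.

By telescoping, $\overline\Pi-\Pi$ is a sum of $K$ Kronecker products. The $k$-th has $\overline P_k-P_k$ in mode $k$ and projections in the other modes. Thus (12) gives $\bar\ell^{\,2}\le Cu^2\max(1,\bar\ell/u)$, that is,
$$
\bar\ell\le C(\eta\psi_0+\eta^2). \tag{13}
$$
This proves the theorem when $\psi>\eta$.

*Step 3: the stretching method.* Now $\psi_0\le\psi\le\eta\le\eta_0$. Choose $\eta_0$ so small that (13) gives $\bar\ell\le1$. Then ${\rm tr}(\overline P_jP_j)\ge r_j/2$ for every $j$.

Given block 1, the mean of $\widehat\Gamma$ is the sum of a signal part and a noise part. The noise part has spectral norm at most $\eta^2$. The signal part has the same range as $P_k$, and by Condition B it is at least $\lambda^2\kappa^{-1}2^{1-K}P_k$.

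Apply (F2) with $x=Cd_k$ on a $1/4$-net of the unit sphere. Since $d_k/(nr_{-k})\le C\psi_0^2\le C\eta^2$, the matrix $\widehat\Gamma$ is within $C\eta$ of its mean in spectral norm. By (F4), $\|\check P-P_k\|_{\rm S}\le C_1\eta$. This defines $C_1$. We condition on blocks 1 and 2, on the event that this bound holds.

Every rank-$r_k$ projection $P$ with $\|P-\check P\|_{\rm S}\le C_1\eta$ satisfies
$$
\|NP\|_{\rm S}\le1+C_1,\qquad\|(I-P)N^{-1}\|_{\rm S}\le(1+C_1)\eta. \tag{14}
$$
The stretched series has noise covariance at most $\eta^2\|N\|_{\rm S}^2I=I$. Its mode-$k$ loading matrix is $NU_k$, whose singular values lie in $[1,1+C_1]$. It is therefore $C$-Gaussian, and its autocovariance $\Theta'$ satisfies $\|\Theta'\|_{\rm S}\le C\rho$ and
$$
{\rm tr}_{-k}(\Theta'\Theta'^\top)\succeq NW_kN,\qquad{\rm tr}_{-k}\Theta'=N\Theta_k^*N.
$$
As $N\succeq I$, the stretched series satisfies (10), with $P_k^N$ in place of $P_k$. Step 1 gives $\|\widetilde P-P_k^N\|_{\rm F}\le C\psi\sqrt{r_k}$. Since $P_k$ is feasible in the final minimization, also $\|\widehat P_k^N-P_k^N\|_{\rm F}\le C\psi\sqrt{r_k}$.

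The range of $N^{-1}\widehat P_k^N$ is that of $\widehat P_k$. Hence
$$
(I-\widehat P_k)P_k=(I-\widehat P_k)N^{-1}\cdot(I-\widehat P_k^N)P_k^N\cdot NP_k.
$$
By (14), $\ell_k\le C\eta\psi\le C\mathcal R$. $\square$

**Lemma 3.** *Suppose the two blocks are independent and $C$-Gaussian, with lag-one autocovariance $\Theta$ and $\|\Theta\|_{\rm S}\le C\rho$. Let $A$ and $B$ satisfy (5). For a sufficiently large constant $C'$, put*
$$
L=C'\sqrt{r_{-k}}\Big(\frac\rho{\sqrt n}+\frac{\sqrt r}n\Big),\qquad L_*=C'\sqrt{\frac{r_{-k}}n}.
$$
*The sets in (6) can be chosen, without knowledge of the law of the data, so that for all $x\ge1$,*
$$
\mathbb P\{|\widetilde h-S_\Theta(A,B)|>CL\sqrt x\}\le2e^{-x},\qquad
\mathbb P\{|\widetilde h^*-S^*_\Theta(A)|>CL_*\sqrt x\}\le2e^{-x}.
$$

**Proof.** It suffices to show that ${\rm Var}(h)\le L^2$ and that $h$ is $L$-Lipschitz on a known set $\Omega$ of probability at least $3/4$. Indeed, $\widetilde h$ is then $L$-Lipschitz everywhere and equals $h$ on $\Omega$. By Chebyshev's inequality, $|\widetilde h-\mathbb Eh|\le3L$ with probability at least $3/4-1/9>1/2$. The median of $\widetilde h$ is thus within $3L$ of $\mathbb Eh$, and (F1) finishes the proof. The same reasoning applies to $h^*$.

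Put $a=\sqrt{r_{-k}}\ge\|A\|_{\rm F}$. Primes will denote quantities evaluated at a second data point $z'$, and $\delta=\|z-z'\|_2$. By (F2), for every fixed matrix $M$,
$$
{\rm Var}\langle\overline\Theta_i,M\rangle\le C\|M\|_{\rm F}^2/n. \tag{15}
$$

*The inner statistic.* Let $X$ and $Y$ have rows $x_t^\top$ and $x_{t+1}^\top$, so that $h^*=\langle XA,Y\rangle/n$. The variance bound follows from (15). Take
$$
\Omega=\{\|XA\|_{\rm F}\le Ca\sqrt n,\ \ \|YA^\top\|_{\rm F}\le Ca\sqrt n\},
$$
which has probability at least $3/4$ by Markov's inequality. For two points of $\Omega$,
$$
n|h^*(z)-h^*(z')|\le|\langle X-X',YA^\top\rangle|+|\langle X'A,Y-Y'\rangle|\le Ca\sqrt n\,\delta.
$$

*The outer statistic.* Both $A$ and $B$ have rank at most $r$. Write $A=V_1\Lambda V_2^\top$ and $B=O_2O_1^\top$. Here $\Lambda$ is diagonal with $\|\Lambda\|_{\rm F}\le a$, and the $V_i$ and $O_i$ have $r$ columns and spectral norm at most one.

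Let $X_i$ and $Y_i$ be the $n\times r$ matrices with rows $x_t^\top V_i$ and $x_{t+1}^\top O_i$ from the $i$-th of the two blocks. Each is $C$-Gaussian, and each is a $1$-Lipschitz function of $z$ in Frobenius norm. Put
$$
Z_i=X_i^\top Y_i/n,\qquad G=X_1\Lambda X_2^\top,\qquad\Xi=Y_1Y_2^\top.
$$
Then $h$ has two expressions,
$$
h=\langle Z_1,\Lambda Z_2\rangle=n^{-2}\langle G,\Xi\rangle. \tag{16}
$$

Let $b=a(\rho+\sqrt{r/n})$, so that $L=C'b/\sqrt n$. We have $\|\mathbb EZ_i\|_{\rm S}\le C\rho$, and by (15) each entry of $Z_i$ has variance at most $C/n$. Hence $\mathbb E\|\Lambda Z_i\|_{\rm F}^2\le Cb^2$. Conditioning on the second block and using (15) twice,
$$
{\rm Var}(h)\le Cn^{-1}\big\{\mathbb E\|\Lambda Z_2\|_{\rm F}^2+\|\Lambda\,\mathbb EZ_1\|_{\rm F}^2\big\}\le Cb^2/n.
$$

Suppose first that $r\le n$. Define $\Omega$ by
$$
\|X_i\|_{\rm S}\le C\sqrt n,\qquad\|Y_i\|_{\rm S}\le C\sqrt n,\qquad\|\Lambda Z_i\|_{\rm F}\le Cb,\qquad i=1,2.
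$$
By (F3) and Markov's inequality, it has probability at least $3/4$. On $\Omega$ we have $\|Z_i-Z_i'\|_{\rm F}\le C\delta/\sqrt n$. The first expression in (16) gives
$$
|h-h'|\le\|Z_1-Z_1'\|_{\rm F}\|\Lambda Z_2\|_{\rm F}+\|\Lambda Z_1'\|_{\rm F}\|Z_2-Z_2'\|_{\rm F}\le Cb\,\delta/\sqrt n.
$$

Suppose next that $r>n$. Define $\Omega$ by
$$
\|X_i\Lambda\|_{\rm F}\le Ca\sqrt n,\qquad\|Y_i\|_{\rm S}\le C\sqrt r,\qquad\|G\|_{\rm F}\le Can,\qquad\|\Xi\|_{\rm S}\le C\sqrt{nr}.
$$
Conditioning on the second block gives $\mathbb E\|G\|_{\rm F}^2\le Cn\,\mathbb E\|X_2\Lambda\|_{\rm F}^2\le Cn^2a^2$. With (F3) it also gives $\mathbb E\|\Xi\|_{\rm S}^2\le Cn\,\mathbb E\|Y_2\|_{\rm S}^2\le Cnr$. So $\Omega$ again has probability at least $3/4$. On $\Omega$,
$$
\|G-G'\|_*\le\|X_1-X_1'\|_{\rm F}\|X_2\Lambda\|_{\rm F}+\|X_1'\Lambda\|_{\rm F}\|X_2-X_2'\|_{\rm F}\le Ca\sqrt n\,\delta,
$$
and $\|\Xi-\Xi'\|_{\rm F}\le C\sqrt r\,\delta$. The second expression in (16) gives
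$$
|h-h'|\le n^{-2}\big\{\|G-G'\|_*\|\Xi\|_{\rm S}+\|G'\|_{\rm F}\|\Xi-\Xi'\|_{\rm F}\big\}\le Ca\sqrt r\,\delta/n\le Cb\,\delta/\sqrt n.\qquad\square
$$

**Lemma 4.** *Let $\|\cdot\|$ be an orthogonally invariant norm on $p\times p$ matrices, and let $m\le p$. The set $\mathcal B=\{A:{\rm rank}(A)\le m,\ \|A\|\le1\}$ has a subset $\mathcal N$ with $|\mathcal N|\le25^{3pm}$ such that $\sup_{\mathcal B}|\xi|\le2\max_{\mathcal N}|\xi|$ for every linear functional $\xi$. For a multilinear form in $q$ such arguments, the same holds for the product of the nets, with factor $2^q$.*

**Proof.** Write $A=VMO^\top$, where $V$ and $O$ have $m$ orthonormal columns. Take $1/12$-nets for $V$ and $O$ in spectral norm, and for $M$ in the induced norm. The volume bound gives the stated cardinality, and each $A\in\mathcal B$ is within $1/4$ of some $A'\in\mathcal N$.

The singular value decomposition splits $A-A'$ into two matrices of rank at most $m$ and norm at most $1/4$. Hence $\sup_{\mathcal B}|\xi|\le\max_{\mathcal N}|\xi|+\frac12\sup_{\mathcal B}|\xi|$. For a multilinear form, apply this to one argument at a time. $\square$

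**Proof of Theorem 3.** Apply the matching method to blocks 1 and 2, once for each mode. By Step 1 above, the resulting projections satisfy
$$
\|\check P_j-P_j\|_{\rm S}\le C\psi\sqrt{r_j}\le Cc_1
$$
with probability at least $1-Ke^{-D}$. Condition on these blocks, on that event, and fix $k$.

Take $B=\bigotimes_j\check P_j$ and $A_j=\check P_j$ for $j\ne k$. Let $A_k$ range over the matrices of rank at most one and norm at most one. Then $S_\Theta(A,B)=\langle\check W_k,A_k\rangle$ for a matrix $\check W_k$ whose range lies in that of $P_k$.

Let $A^0$ be $A$ with $P_j$ in place of $\check P_j$ for $j\ne k$. Both $A$ and $A^0$ have rank at most $r_{-k}$, so
$$
|\langle\check W_k-W_k,A_k\rangle|\le\|\Theta\|_{\rm S}^2\big\{\|A-A^0\|_*+\|A^0\|_*\|B-\Pi\|_{\rm S}\big\}\le Cc_1\rho^2r_{-k}.
$$
For $c_1$ small, this gives $\tau_{r_k}(\check W_k)\ge\rho^2r_{-k}/2$.

On blocks 3 and 4, compute $\widetilde h$ for each $A_k$ in the net of Lemma 4 with $m=1$. Choose a matrix $\widehat W_k$ to minimize the maximum of $|\widetilde h-\langle\widehat W_k,A_k\rangle|$ over this net. The net has at most $e^{Cd_k}$ elements. Lemmas 3 and 4 therefore give $\|\widehat W_k-\check W_k\|_{\rm S}\le CL\sqrt{d_k}$ with probability at least $1-1/(20K)$.

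Let $\widehat P_k$ project onto the top $r_k$ left singular vectors of $\widehat W_k$. By (F4),
$$
\|\widehat P_k-P_k\|_{\rm S}\le\frac{CL\sqrt{d_k}}{\rho^2r_{-k}}\le C\Big\{\sqrt{\frac{d_kr_k}{Tr\rho^2}}+\frac{\sqrt{d_kr_k}}{T\rho^2}\Big\}\le C\psi\le C\mathcal R.
$$
A union bound over $k$ completes the proof. $\square$
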